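# ON THE EXACT PERFORMANCE LIMITS OF HISTOGRAM-BASED ENTROPY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bias of a histogram-based entropy estimate is the difference between a discretization term and a sampling term. Earlier finite-sample bounds for the sampling term leave a gap of at least a constant factor. We determine its exact range for every sample size $n\ge2$, every partition into $D$ bins and every lower bound on the density, including zero. As a consequence, the term never exceeds $(D-1)(\log 2)/n$, and the constant decreases to $0.5802\ldots$ as $n$ grows. The term is at least Miller's value $(D-1)/(2n)$ once all expected bin counts reach $0.488\ldots$ None of these three constants can be improved. We also determine the variance up to a relative error of $1/(n-2)$, uniformly over all densities and partitions. The results hold in any dimension.

*Index Terms*— Histogram, entropy estimation, bias, variance, sharp constants

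## 1. INTRODUCTION

A common way to estimate the entropy of a signal is to compute the entropy of a histogram of its samples. Giurcăneanu, Luosto and Kontkanen [1] analyzed this estimator for regular and irregular histograms on $[0,1]$, assuming that the density is at least $\rho>0$. Their main result [1, Prop. 3.1] concerns the sampling part of the bias, restricted to the event that all bin frequencies have relative error at most $\eta$. Up to remainder terms, it places this quantity between

$$\frac{1-\eta}{(1+\eta)^2}\,\frac{D-1}{2n}\qquad\text{and}\qquad\frac{1+\eta}{(1-\eta)^2}\,\frac{D-1}{2n}.$$

They also bounded the variance by $9(\log n)^2/(4n)$, and asked for better bounds and for an extension to higher dimensions.

The strongest related results were obtained for discrete distributions. Miller [2] and Harris [3] gave asymptotic expansions of the sampling term, and Paninski [4] proved the finite-sample upper bound $\log(1+(D-1)/n)$. An inequality of Braess and Sauer [5] gives a lower bound slightly above $(D-1)/(2n)$ when all expected counts are at least 15. Jiao et al. [6] combined these two bounds to find the order of the worst-case risk. Recently, Hashino and Tsukuda [7] obtained the asymptotic bias for regularly varying distributions.

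For the variance, upper bounds appear in [6, 8]. The fluctuations of the empirical relative entropy are bounded in [9, 10]. These bounds determine the variance of the entropy estimate when its linear part dominates.

We replace [1, Prop. 3.1] by an optimal statement. Proposition 3.1 gives the exact set of values of the sampling term, with no restriction to an event. Propositions 3.2 and 3.3 give the sharp constants and the worst case, improving the bound of [4] and lowering the threshold 15 to its optimal value. Proposition 4.1 gives matching upper and lower bounds for the variance of each individual density, including flat densities and histograms with more bins than samples.

Section 2 fixes the notation. The bias is treated in Section 3 and the variance in Section 4. Section 5 contains numerical examples, and Section 6 gives the conclusions.

## 2. NOTATION AND DEFINITIONS

**Observations:** Let $(\mathcal Z,\mathcal T,\mu)$ be any finite measure space, for example a bounded region of $\mathbb R^d$. The samples $\xi_1,\dots,\xi_n$, $n\ge2$, are independent with law $P$ and density $s_*$. Their empirical measure is $P_n$. Logarithms are natural and $0\log0=0$.

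**Histogram:** The model $M$ is a partition of $\mathcal Z$ into $D\ge2$ bins, of measures $0<\mu_1\le\dots\le\mu_D$. Bin $j$ has probability $p_j$ and contains $N_j$ samples. On this bin, the histogram $\hat s_n$ equals $N_j/(n\mu_j)$ and the Kullback-Leibler projection $s_M$ equals $p_j/\mu_j$.

**Entropy estimation:** The entropy $H_*=-\int s_*\log s_*\,d\mu$ is estimated by $\hat H_n=-\int\hat s_n\log\hat s_n\,d\mu$.

**Binomial and Poisson variables:** $X_{m,p}$ is binomial with parameters $(m,p)$, and $Z_\lambda$ is Poisson with mean $\lambda$. With $\Delta h(k)=h(k+1)-h(k)$, we have the standard identities

$$\frac{d}{dp}\mathbb E\,h(X_{m,p})=m\,\mathbb E\,\Delta h(X_{m-1,p}),\qquad \mathbb E[X_{m,p}\,h(X_{m,p}-1)]=mp\,\mathbb E\,h(X_{m-1,p}).\tag{1}$$

**Single-bin functions:** For $f(x)=x\log x$, let

$$b_n(p)=\mathbb Ef(X_{n,p})-f(np),\qquad g(\lambda)=\mathbb Ef(Z_\lambda)-f(\lambda).$$

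Put $d(k)=\Delta^2f(k)$, $a(0)=0$, and $a(k)=k\,d(k-1)$ for $k\ge1$. Expanding $\log(1\pm1/k)$ gives

$$a(k)=\sum_{i\ge1}\frac{k^{2-2i}}{i(2i-1)},\qquad\text{so}\qquad 1<a(k)\le1+\frac{\alpha}{k^2}\quad(k\ge1),\tag{2}$$

where $\alpha=2\log2-1=0.3862\ldots$ Thus $a(k)$ decreases for $k\ge1$, and $d(k)$ decreases from $d(0)=2\log 2$ to zero. We note that $a(2)=1.0464\ldots$ Finally, let

$$\theta_n(p)=\mathbb E\,a(X_{n-1,p})=(n-1)p\,\mathbb E\,d(X_{n-2,p}).$$

By (1),

$$b_n'(p)=n\left[\mathbb E\,\Delta f(X_{n-1,p})-\log(np)-1\right],\qquad b_n''(p)=\frac np\left[\theta_n(p)-1\right].\tag{3}$$

## 3. BOUNDS FOR BIAS OF THE ENTROPY ESTIMATE

Only one assumption is needed:

- **(A)** $H_*$ is finite.

We start from the decomposition [1, Eq. (8)]

$$\hat H_n-H_*=D_{KL}(s_*,s_M)-D_{KL}(\hat s_n,s_M)-(P_n-P)(\log s_M).$$

Since $nD_{KL}(\hat s_n,s_M)=\sum_jN_j\log(N_j/(np_j))$, taking expectations yields

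$$\mathbb E[\hat H_n]-H_*=D_{KL}(s_*,s_M)-\frac{S_n(\mathbf p)}n,\qquad S_n(\mathbf p)=\sum_{j=1}^Db_n(p_j).\tag{4}$$

The sampling term is $S_n(\mathbf p)/n$. Its extreme values are governed by the shape of $b_n$.

**Lemma 3.1.**

*(i) There is $x_n\in(0,1)$, with $x_n<2.6/n$, such that $b_n''<0$ on $(0,x_n)$ and $b_n''>0$ on $(x_n,1)$.*

*(ii) There is $q_n\in(0,x_n)$ such that $r_n(p)=b_n(p)/(1-p)$ is strictly increasing on $[0,q_n]$ and strictly decreasing on $[q_n,1)$. Its limit at $1$ is $-b_n'(1)>1/2$.*

*(iii) For all $p\in[0,1]$, we have $0\le g(np)-b_n(p)\le np^2\log2$.*

*Proof.* (i) With $z=p/(1-p)$,

$$\frac{\theta_n(p)-1}{(1-p)^{n-1}}=-1+\sum_{k=1}^{n-1}\binom{n-1}{k}[a(k)-1]\,z^k .$$

By (2), the right-hand side increases strictly from $-1$ to $\infty$, so it has a single zero. At this zero, the term $k=1$ shows that $(n-1)\alpha z\le1$. Hence $x_n\le1/(1+(n-1)\alpha)<1/(n\alpha)<2.6/n$.

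(ii) The derivative $r_n'$ has the sign of

$$\tau(p)=b_n(p)+(1-p)b_n'(p).\tag{5}$$

We have $\tau(0+)=\infty$, $\tau(1)=0$ and $\tau'=(1-p)b_n''$. By (i), $\tau$ is negative on $[x_n,1)$ and has a single zero $q_n$ in $(0,x_n)$. Moreover, (3) gives

$$-b_n'(1)=n\left[1+(n-1)\log\left(1-\frac1n\right)\right]=\sum_{i\ge1}\frac{n^{1-i}}{i(i+1)}>\frac12.\tag{6}$$

(iii) Since $0\le d\le2\log2$, all integers $w,k\ge0$ satisfy

$$0\le f(w+k)-f(w)-k\,\Delta f(w)\le k(k-1)\log2.$$

The middle expression vanishes for $k\in\{0,1\}$. Write $X_{n,p}$ as a sum of $n$ independent Bernoulli variables, and replace them one at a time by independent copies of $Z_p$. As $\mathbb E[Z_p(Z_p-1)]=p^2$, each replacement raises the expectation of $f$ by an amount in $[0,p^2\log2]$. □

To state the main result, fix $\rho$ with $0\le\rho\le1/\mu(\mathcal Z)$, and let

$$\pi_j=\rho\mu_j,\qquad \Pi=\Big\{\mathbf p:\ p_j\ge\pi_j\text{ for all }j,\ \ \sum_jp_j=1\Big\}.$$

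For $t\in[0,1]$ and $1\le k\le D$, we define two vectors. In each of them, the unspecified coordinate is chosen so that the sum is one.

- $\mathbf u(t)$ has $u_j=\max\{\pi_j,t\}$ for $j<D$.
- $\mathbf w(k,t)$ has $w_j=\pi_j$ for $j<k$, and $w_j=\max\{\pi_j,t\}$ for $j>k$.

**Proposition 3.1.** *Let*

$$S^+=\max\{S_n(\mathbf u(t)):\mathbf u(t)\in\Pi\},\qquad S^-=\min\{S_n(\mathbf w(k,t)):\mathbf w(k,t)\in\Pi\}.$$

*Every density $s_*\ge\rho$ that satisfies* **(A)** *obeys*

$$-\frac{S^+}{n}\le\mathbb E[\hat H_n]-H_*-D_{KL}(s_*,s_M)\le-\frac{S^-}{n},\tag{7}$$

*and every value in this interval is attained by such a density. If $n\rho\mu_1\ge2.6$, then*

$$S^+=\sum_{j<D}b_n(\pi_j)+b_n\Big(1-\sum_{j<D}\pi_j\Big),\qquad S^-=\sum_{j=1}^Db_n(\max\{\pi_j,t_0\}),\tag{8}$$

*where $t_0$ solves $\sum_j\max\{\pi_j,t_0\}=1$.*

*Proof.* The admissible densities produce exactly the vectors in $\Pi$, as piecewise constant densities show. The set $\Pi$ is compact and convex, so $S_n(\Pi)$ is a closed interval. By (4), it suffices to locate its endpoints. Because $\pi_1\le\dots\le\pi_D$, sorting a vector keeps it in $\Pi$. We may therefore assume that an extremal vector satisfies $p_1\le\dots\le p_D$.

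A small mass can be moved out of any coordinate with $p_j>\pi_j$. Call the move *spreading* if the receiving coordinate is at least $p_j$, and *levelling* otherwise. By Lemma 3.1(i), if both coordinates stay in $[x_n,1]$, spreading strictly increases $S_n$ and levelling strictly decreases it. If both stay in $[0,x_n]$, the effects are reversed.

Let $\mathbf p$ be a maximizer, and let $F=\{j<D:p_j>\pi_j\}$. Each $j\in F$ has $p_j\le x_n$, since otherwise spreading from $j$ to $D$ would increase $S_n$. It then has $p_j=p_1$, since otherwise levelling from $j$ to $1$ would increase $S_n$. The other indices $j<D$ have $p_j=\pi_j\ge p_1$. Hence $\mathbf p=\mathbf u(p_1)$.

Let $\mathbf p$ be a minimizer, and let $k$ be the number of its coordinates that are smaller than $x_n$. Each $j<k$ has $p_j=\pi_j$, since otherwise spreading from $j$ to $k$ would decrease $S_n$. Put $t=p_{k+1}$ if $k<D$, and $t=0$ if $k=D$. No $j>k$ can have $p_j>\max\{\pi_j,t\}$, since levelling from $j$ to $k+1$ would then decrease $S_n$. Hence $\mathbf p=\mathbf w(\max\{k,1\},t)$.

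If $n\rho\mu_1\ge2.6$, all coordinates exceed $x_n$. Then $F$ is empty and $k=0$, which gives (8). □

**Remark 3.1** The bounds (7) use only $n$, $\rho$ and the partition, and they are the best possible bounds in these terms. Under the assumptions (A1)-(A3) of [1], we have $n\rho\mu_1\ge\rho(\log n)^2$, so the closed forms (8) apply as soon as $\rho(\log n)^2\ge2.6$.

Two more lemmas are needed to obtain explicit constants. The first uses Frullani's integral, a familiar device for the entropy of discrete laws (see, e.g., [11]). Define

$$\kappa(x)=\frac1x+\frac1{\log(1-x)}\quad(0<x<1),\qquad\kappa(x)=\frac1x\quad(x\ge1).$$

**Lemma 3.2.** *For $0<p\le1$,*

$$b_n(p)=n\int_0^1(1-u)^{n-1}\left[\kappa(u/p)-p\,\kappa(u)\right]du\le\frac{1-p}2+\frac1{2(n+1)p}.\tag{9}$$

*The function $g$ is concave and strictly increasing on an interval $[0,\lambda_*]$, and afterwards it decreases strictly to $1/2$. The unique solution $\lambda_0$ of $g(\lambda_0)=1/2$ is smaller than $1/2$.*

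*Proof.* Let $h(p)=\mathbb E\log(1+X_{n-1,p})-\log p$. By (1), $b_n(p)=np\,[h(p)-h(1)]$. Frullani's integral reads

$$\log(1+k)=\int_0^1\frac{1-(1-y)^k}{-\log(1-y)}\,dy.$$

Since $1/y-\kappa(y)$ vanishes for $y\ge1$, it gives

$$h(p)+\log p=\int_0^{1/p}\left[1-(1-py)^{n-1}\right]\left[\frac1y-\kappa(y)\right]dy .$$

Use $\int_0^{1/p}\kappa=\int_0^1\kappa-\log p$ and substitute $u=py$ in the other terms. This shows that $h(p)-p^{-1}\int_0^1(1-u)^{n-1}\kappa(u/p)\,du$ does not depend on $p$, which proves the identity in (9).

On $(0,1]$ we have $\kappa(x)=\int_0^1x^{-1}[1-(1-x)^t]\,dt$. This is a power series with nonnegative coefficients, and $\kappa(0+)=1/2$, $\kappa(1)=1$. Thus $\kappa\ge1/2$ on $(0,1]$, and $\kappa(x)\le(1+x)/2$ for all $x>0$. The inequality in (9) follows.

By Lemma 3.1(iii), $b_n(\lambda/n)\to g(\lambda)$. Lemma 3.1(ii) and (9) then give $1/2\le g(\lambda)\le1/2+1/(2\lambda)$ for $\lambda\ge2.6$. Also,

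$$\lambda e^\lambda g''(\lambda)=-1+\sum_{k\ge1}[a(k)-1]\frac{\lambda^k}{k!},$$

so $g$ is first strictly concave and then strictly convex. As $g$ has the finite limit $1/2$, its derivative is negative on the convex part. Together with $g(0)=0$, this gives the stated shape. Finally, keeping only the terms $k\le4$ in $\mathbb Ef(Z_{1/2})$ yields $g(1/2)>0.502$. □

We write

$$g_*=g(\lambda_*),\qquad c_n=r_n(q_n)=\max_{0\le p<1}\frac{b_n(p)}{1-p}.$$

Numerically, $\lambda_0\approx0.488$, $\lambda_*\approx1.338$, $g_*\approx0.5802$ and $c_3\approx0.653$. The proofs do not use these four values.

**Lemma 3.3.** *The sequence $c_n$ decreases strictly to $g_*$, and $nq_n\to\lambda_*$. For $n\ge3$, we have $c_n<\log2$ and $c_n\le g_*/(1-2.6/n)$.*

*Proof.* Conditioning on the last trial and using (1), we get

$$\mathbb Ef(X_{n+1,p})-\mathbb Ef(X_{n,p})=\frac p{n+1}\,\frac{d}{dp}\mathbb Ef(X_{n+1,p}).$$

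By the first equality in (6), this is equivalent to

$$b_n(p)=b_{n+1}(p)+\frac p{n+1}\left[b_{n+1}'(1)-b_{n+1}'(p)\right].$$

At $p=q_{n+1}$ we have $-b_{n+1}'(p)=c_{n+1}>-b_{n+1}'(1)$, by Lemma 3.1(ii). So $b_n(q_{n+1})>b_{n+1}(q_{n+1})$, and therefore $c_n>c_{n+1}$.

Lemma 3.1 also gives $c_n\ge b_n(\lambda_*/n)\to g_*$ and

$$c_n(1-2.6/n)\le b_n(q_n)\le g(nq_n)\le g_*.$$

Hence $c_n\to g_*$ and $g(nq_n)\to g_*$. The latter forces $nq_n\to\lambda_*$.

It remains to show that $c_3<\log2$. As $\theta_3(1/2)=a(1)/2+a(2)/4<1$, we have $1/2<x_3$. Next,

$$b_3(\tfrac12)=\tfrac94\log2-\tfrac98\log3=0.3236\ldots,\qquad b_3'(\tfrac12)=\tfrac92\log2-\tfrac34\log3-3=-0.7047\ldots$$

The tangent to $b_3$ at $1/2$ is thus below $0.68$ at $p=0$ and negative at $p=1$. It lies strictly below $(1-p)\log2$ on $[0,1]$. By concavity it lies above $b_3$ on $[0,x_3]$, an interval that contains $q_3$. □

**Proposition 3.2.** *If $np_j\ge\lambda\ge0$ for all $j$, then*

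$$\min\{g(\lambda),\tfrac12\}\,(D-1)\le S_n(\mathbf p)\le\min\{c_n,\log2\}\,(D-1).\tag{10}$$

*For every $D$ and $\lambda$, the constant on the left is the largest one that is valid for all $n$. The constant $\log2$ is attained when $n=D=2$. For every $D$, $\max_{\mathbf p}S_n(\mathbf p)\to g_*(D-1)$ as $n\to\infty$.*

*Proof.* Since $\sum_j(1-p_j)=D-1$, we have $S_n\le c_n(D-1)$. By Lemma 3.3, this settles the upper bound for $n\ge3$.

For $n=D=2$, the function $b_2(p)+b_2(1-p)$ has second derivative $8\log2-2/(p(1-p))<0$. Its maximum is $2b_2(1/2)=\log2$. For $n=2$ and $D\ge3$, combine Paninski's bound $S_n\le n\log(1+(D-1)/n)$ [4] with the inequality $1+x\le2^x$, valid for $x\ge1$.

For the lower bound, let $\lambda'=\min\{\lambda,\lambda_0\}$ and $p_0=\lambda'/n$, so that $g(\lambda')=\min\{g(\lambda),1/2\}$. Concavity gives $g(\lambda')\ge\lambda'/(2\lambda_0)\ge\lambda'$. By Lemma 3.1(iii),

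$$b_n(p_0)\ge g(\lambda')-\lambda'p_0\log2\ge g(\lambda')(1-p_0).$$

Lemma 3.1(ii) now implies $r_n(p)\ge\min\{r_n(p_0),1/2\}\ge g(\lambda')$ for $p_0\le p<1$. Summing over the bins proves (10).

For sharpness, fix $x>0$ and take $p_1=\dots=p_{D-1}=x/n$. Then $0\le b_n(p_D)\le c_n(D-1)x/n$, so $S_n\to(D-1)g(x)$. By Lemma 3.2, $\inf_{x>\lambda}g(x)=\min\{g(\lambda),1/2\}$ and $\max_xg(x)=g_*$. □

When nothing is known about the density, the relevant quantity is $W=\max_{\mathbf p}S_n(\mathbf p)$. Proposition 3.1 with $\rho=0$ expresses it as a maximum over one real variable. The next result makes it more explicit.

**Proposition 3.3.** *If $Dq_n\ge1$, then $W=D\,b_n(1/D)$. If $Dq_n<1$, then*

$$0\le c_n(D-1)-W\le(c_n-\tfrac12)(D-1)q_n,\tag{11}$$

*and the right-hand side is less than $0.2$ for $n\ge3$.*

*Proof.* Suppose that $1/D\le q_n$, and let $\ell$ be the tangent to $b_n$ at $1/D$. Concavity gives $b_n\le\ell$ on $[0,x_n]$. By (5), $\ell(1)=\tau(1/D)\ge0=b_n(1)$, so convexity gives $b_n\le\ell$ on $[x_n,1]$ too. Therefore $S_n\le\sum_j\ell(p_j)=D\,b_n(1/D)$, with equality for equiprobable bins.

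Otherwise, take $p_1=\dots=p_{D-1}=q_n$. Then $p_D>q_n$, and Lemma 3.1(ii) gives $b_n(p_D)\ge(D-1)q_n/2$. Hence $W\ge(D-1)[c_n(1-q_n)+q_n/2]$. Together with (10) and $\log 2<0.7$, this proves the claim. □

**Remark 3.2** If $n,D\to\infty$ with $n/D\to\lambda\in(0,\infty)$, it follows that $W/D\to g(\min\{\lambda,\lambda_*\})$. Equiprobable bins give the limit $g(\lambda)$, a Poisson limit of the type studied in [4]. They are therefore asymptotically the worst case precisely when there are at most $\lambda_*$ samples per bin.

**Remark 3.3** If $n\min_jp_j\ge\lambda_0$, then (9) and (10) give a finite-sample form of Miller's formula:

$$0\le S_n(\mathbf p)-\frac{D-1}2\le\frac1{2(n+1)}\sum_j\frac1{p_j}.$$

Also, $x\kappa(x)$ is nondecreasing, so the bracket in (9) is nonnegative. For every $\mathbf p$, the sampling term $S_n(\mathbf p)/n$ is consequently a completely monotone sequence in $n$.

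## 4. BOUNDS FOR VARIANCE OF THE ENTROPY ESTIMATE

Assumption **(A)** is not needed here. We discard the bins of probability zero and assume that at least two remain, as otherwise the variance vanishes. The following lemma uses the crossing argument of Karlin and Novikoff [12] to pass from a binomial to a Poisson variable.

**Lemma 4.1.** *For $X=X_{m,p}$ with $m\ge0$ and $0<p<1$,*

$$\mathbb E[d(X)^2]\le2\,[\mathbb E\,d(X)]^2,\qquad-p\,\frac{d}{dp}\mathbb E\,d(X)\le\frac53\,\mathbb E\,d(X).\tag{12}$$

*Proof.* The case $m=0$ is trivial. For $m\ge1$, choose $\lambda>0$ so that $Z=Z_\lambda$ satisfies $\mathbb E\,d(Z)=\mathbb E\,d(X)$. The successive quotients of the sequence $\mathbb P(X=k)/\mathbb P(Z=k)$ are $(m-k)p/((1-p)\lambda)$, and they decrease. So the set where $\mathbb P(X=k)\ge\mathbb P(Z=k)$ is an integer interval $[k_1,k_2]$. Since $d$ is decreasing,

$$\mathbb E[d(X)^2]-\mathbb E[d(Z)^2]=\sum_k[\mathbb P(X=k)-\mathbb P(Z=k)]\,[d(k)-d(k_1)]\,[d(k)-d(k_2)]\le0 .$$

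It thus suffices to prove the first inequality for $Z$. Recall that $d(k)=a(k+1)/(k+1)$. We have $\frac32a(2)^2<\frac53$, $d(0)^2<\frac56+\frac{11}{10}$ and $d(0)>1+\frac38$. Hence

$$d(k)^2\le\frac{5/3}{(k+1)(k+2)}+\frac{11}{10}\mathbf 1_{\{k=0\}},\qquad d(k)\ge\frac1{k+1}+\frac38\mathbf 1_{\{k=0\}}.$$

Taking expectations shows that $\lambda^2e^{2\lambda}\{2[\mathbb E\,d(Z)]^2-\mathbb E[d(Z)^2]\}$ is at least

$$\begin{aligned}\Phi(\lambda)&=2\left(e^\lambda-1+\tfrac38\lambda\right)^2-e^\lambda\left[\tfrac53(e^\lambda-1-\lambda)+\tfrac{11}{10}\lambda^2\right]\\&=\tfrac13e^{2\lambda}+e^\lambda\left(-\tfrac73+\tfrac{19}6\lambda-\tfrac{11}{10}\lambda^2\right)+2\left(1-\tfrac38\lambda\right)^2.\end{aligned}$$

Here $\Phi(0)=\Phi'(0)=0$, and for $i\ge2$,

$$30\,\Phi^{(i)}(0)\ge10\cdot2^i-70+95i-33i(i-1).$$

The right-hand side equals $94,97,74,65$ for $i=2,3,4,5$. Its increment $10\cdot2^i+95-66i$ is positive for $i\ge5$. All Taylor coefficients of $\Phi$ are therefore nonnegative, and $\Phi(\lambda)\ge0$.

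For the second inequality, (1) shows that its left-hand side is $\mathbb E[X(d(X-1)-d(X))]$. For $k\ge1$,

$$k[d(k-1)-d(k)]=d(k)+a(k)-a(k+1).$$

So we need $a(k)-a(k+1)\le\frac23d(k)$. For $k=1$, we have $a(1)-a(2)<0.34<\frac23d(1)$. For $k\ge2$, it follows from (2) and $\alpha/k^2\le2/(3(k+1))$. □

Let $J$ be a random index with law $\mathbf p$, and put

$$\ell_j=\log\frac{p_j}{\mu_j}+\frac{b_n'(p_j)}n,\qquad\theta_j=\theta_n(p_j),\qquad v_n(p)=\min_{\beta\in\mathbb R}\operatorname{Var}\left[f(X_{n,p})-\beta X_{n,p}\right].$$

Each of these quantities involves a single bin. From them we form four nonnegative numbers:

$$L=\frac{\operatorname{Var}[\ell_J]}n,\qquad Q=\frac{\sum_j(1-p_j)^2\theta_j^2}{2n(n-1)},\qquad C=\frac{\sum_{j\ne k}p_jp_k\theta_j\theta_k}{2n(n-1)},\qquad T=\frac1{n^2}\sum_jv_n(p_j).$$

**Proposition 4.1.** *For every density, every partition and every $n\ge2$,*

$$L+Q+C\le\operatorname{Var}[\hat H_n]\le L+T+C\le L+\tfrac43Q+C.\tag{13}$$

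*For $n\ge3$, we also have*

$$\operatorname{Var}[\hat H_n]\ge L+T+C-\frac C{n-2}\ge\Big(1-\frac1{n-2}\Big)(L+T+C).\tag{14}$$

*Proof.* We first derive an exact formula. Let

$$\omega(y)=\frac1{1-y}\Big[\int_0^1(1-y)^s\,ds\Big]^2,\qquad 0<y<1.$$

Then $d(k)=\int_0^1\!\int_0^1(k+s+t)^{-1}ds\,dt=\int_0^1(1-y)^k\omega(y)\,dy$. It follows that

$$f(k)=\int_0^1\frac{(1-y)^k-1+ky}{y^2}\,\omega(y)\,dy,\tag{15}$$

because both sides vanish at $k=0,1$ and have the same second differences. Define

$$e_j(y)=(1-y)^{N_j}-(1-p_jy)^n+y(1-p_jy)^{n-1}(N_j-np_j),\qquad R_j=\int_0^1\frac{e_j(y)}{y^2}\,\omega(y)\,dy.$$

The function $e_j(y)/y^2$ is a polynomial in $y$ and $\omega$ is integrable, so all integrals below converge absolutely. By (15),

$$f(N_j)-\mathbb Ef(N_j)=(N_j-np_j)\,\mathbb E\,\Delta f(X_{n-1,p_j})+R_j.$$

Since $-n\hat H_n=\sum_j[f(N_j)-N_j\log(n\mu_j)]$ and $\sum_jN_j=n$, equation (3) gives

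$$-n(\hat H_n-\mathbb E\hat H_n)=\sum_j\ell_j(N_j-np_j)+\sum_jR_j.\tag{16}$$

Write $\Sigma_{jk}=p_j\mathbf 1_{\{j=k\}}-p_jp_k$ and $A_{jk}=(1-p_jy)(1-p_kz)$. Independence of the samples implies

$$\operatorname{Cov}\left[(1-y)^{N_j},(1-z)^{N_k}\right]=(A_{jk}+\Sigma_{jk}yz)^n-A_{jk}^n .$$

Differentiating at $z=0$ gives $\operatorname{Cov}[(1-y)^{N_j},N_k]=-n\Sigma_{jk}\,y(1-p_jy)^{n-1}$. As $\operatorname{Cov}[N_j,N_k]=n\Sigma_{jk}$, each $e_j(y)$ is centered and uncorrelated with every $N_k$. Thus the two sums in (16) are uncorrelated, $\mathbb E[R_j^2]=v_n(p_j)$, and

$$\mathbb E[e_j(y)e_k(z)]=(A_{jk}+\Sigma_{jk}yz)^n-A_{jk}^n-nA_{jk}^{n-1}\Sigma_{jk}yz.$$

Put $m=n-2$. Taylor's formula with integral remainder now yields

$$\operatorname{Var}[\hat H_n]=L+\frac{n-1}n\sum_{j,k}\Sigma_{jk}^2\int_0^1(1-t)\,I_{jk}(t)\,dt,\tag{17}$$

where, with $\gamma_{ij}=\int_0^1y^i(1-p_jy)^{m-i}\omega(y)\,dy$,

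$$I_{jk}(t)=\int_0^1\!\!\int_0^1(A_{jk}+t\Sigma_{jk}yz)^m\,\omega(y)\omega(z)\,dy\,dz=\sum_{i=0}^m\binom mi t^i(\Sigma_{jk})^i\gamma_{ij}\gamma_{ik}.\tag{18}$$

The terms with $j=k$ in (17) add up to $T$. Moreover, $\gamma_{0j}=\mathbb E\,d(X_{m,p_j})=\theta_j/((n-1)p_j)$. So if $I_{jk}(t)$ is replaced by $I_{jk}(0)$, the terms with $j=k$ add up to $Q$ and the others add up to $C$.

*Lower bound in (13).* By the Schur product theorem, the entrywise powers of the covariance matrix $\Sigma$ are positive semidefinite. Hence $\sum_{j,k}(\Sigma_{jk})^{i+2}\gamma_{ij}\gamma_{ik}\ge0$ for each $i$. Keeping only $i=0$ gives the bound $L+Q+C$.

*Terms with $j=k$.* By (18), $I_{jj}$ is convex on $[0,1]$. Since $A_{jj}+\Sigma_{jj}yz=1-p_j+p_j(1-y)(1-z)$, we have $I_{jj}(1)=\mathbb E[d(X_{m,p_j})^2]$. By (12), this is at most $2I_{jj}(0)$. Hence $I_{jj}(t)\le(1+t)I_{jj}(0)$, and integration gives $T\le\frac43Q$.

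*Terms with $j\ne k$.* Here

$$0\le1-p_jy-p_kz\le A_{jk}+t\Sigma_{jk}yz\le A_{jk}.$$

So $I_{jk}(t)\le I_{jk}(0)$, and these terms add up to at most $C$. This completes (13).

Now let $m\ge1$. The second inequality in (12) says that $mp_j\gamma_{1j}\le\frac53\gamma_{0j}$. Convexity of $x^m$ on $[0,\infty)$ then gives, for $j\ne k$,

$$I_{jk}(t)\ge I_{jk}(0)-tm\,p_jp_k\gamma_{1j}\gamma_{1k}\ge\Big(1-\frac{25t}{9m}\Big)I_{jk}(0).$$

After integration, the terms with $j\ne k$ add up to at least $(1-\frac{25}{27m})C$, which proves (14). □

**Remark 4.1** The quantities $L$ and $Q+C$ are the first two terms of the Hoeffding decomposition [13] of the variance. The first inequality in (13) is an instance of that classical principle. The new fact in (13) is that all higher-order terms together never exceed $Q/3$.

A simpler bound in terms of $\sigma^2=\operatorname{Var}[\log s_M(\xi_1)]$ follows.

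**Proposition 4.2.** *For every density and every partition,*

$$\Big(\max\big\{\sigma-\sqrt{D/n},\,0\big\}\Big)^2\le n\operatorname{Var}[\hat H_n]\le\Big(\sigma+\sqrt{D/n}\Big)^2+\frac{4(D-1)}{3(n-1)}.\tag{19}$$

*In the setting of [1], let $\mathcal Z=[0,1]$ with Lebesgue measure, and let the cut-points lie on a regular grid of $G$ cells, where $2\le G\le n/(\log n)^2$. The supremum of $n\operatorname{Var}[\hat H_n]$ over all densities and all such partitions is then $\frac14(\log G)^2+O(1)$, with an absolute implied constant.*

*Proof.* From $\Delta f(k)=1+\int_0^1\log(k+t)\,dt$ and $k\log(1+1/k)\ge k/(k+1)$, we get

$$\log(k+1)-\frac1{k+1}\le\Delta f(k)-1\le\log\left(k+\tfrac12\right).$$

For $X=X_{n-1,p}$, we have $\mathbb E[1/(X+1)]\le\min\{1,1/(np)\}$. Also $\mathbb E\log(X+1)\ge\log(np)$, because $b_n\ge0$. By (3) and Jensen's inequality,

$$-\min\Big\{1,\frac1{np}\Big\}\le\frac{b_n'(p)}n\le\log\Big(1+\frac1{2np}\Big).$$

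As $\log(1+x)\le\sqrt x$, this gives $p\,[b_n'(p)/n]^2\le1/n$. The triangle inequality for standard deviations yields $|\sqrt{nL}-\sigma|\le\sqrt{D/n}$. Next, $\theta_j^2\le(2\log2)^2<2$ and $\sum_j(1-p_j)^2+\sum_{j\ne k}p_jp_k=D-1$. So $Q+C\le(D-1)/(n(n-1))$, and (19) follows from (13).

For any distribution on $G$ points, the variance of the log-probability is at most $\frac14\log^2(G-1)+1$ [14, Th. 8]. Applied to the masses that $s_M$ assigns to the grid cells, this bounds $\sigma^2$. Conversely, two bins of lengths $1/G$ and $1-1/G$, each of probability $1/2$, give $\sigma^2=\frac14\log^2(G-1)$. Since $\sqrt{D/n}\le1/\log n$ and $\sigma=O(\log n)$, the last claim follows from (19). □

**Remark 4.2** For the finest grid allowed, the optimal leading constant in [1, Prop. 4.1] is therefore $1/4$ rather than $9/4$. A version of (19) with larger constants can also be deduced from the bound $\operatorname{Var}[D_{KL}(\hat s_n,s_M)]\le8D/n^2$ of [10]. Such inequalities give no lower bound when $\sigma^2\le D/n$, whereas Proposition 4.1 keeps its accuracy there.

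## 5. NUMERICAL EXAMPLES

We return to the two examples of [1]. The truncated normal (TN) has $D=4$, $\rho\approx0.226$ and $\mu_1=1/5$. The truncated exponential (TE) has $D=5$, $\rho\approx0.157$ and $\mu_1=1/7$.

The table lists bounds for the sampling term $S_n/n$. For [1], we take $\eta=0.65$ and ignore both the remainder terms and the restriction to an event. For (10), we use $n\rho\mu_1>\lambda_0$ and $c_n\le g_*/(1-2.6/n)$.

| Example | [1, Prop. 3.1] | Paninski [4] | Equation (10) |
|---|---|---|---|
| TN, $n=50$ | $[0.0039,\ 0.404]$ | $[0,\ 0.0583]$ | $[0.0300,\ 0.0368]$ |
| TE, $n=200$ | $[0.0013,\ 0.135]$ | $[0,\ 0.0198]$ | $[0.0100,\ 0.0118]$ |

For TN we have $\sigma\approx0.410$. At $n=800$, the simplified bound (19) already places the variance between $1.4\cdot10^{-4}$ and $3.0\cdot10^{-4}$, while $9(\log n)^2/(4n)\approx0.126$.

To illustrate the case $\sigma=0$, take the uniform density, two equal bins and $n=3$. Direct enumeration gives the variance $\frac3{16}(\log3-\frac23\log2)^2\approx0.0760$. The lower bound $L+Q+C$ equals this value, and the upper bound $L+T+C$ is about $0.0786$.

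## 6. CONCLUSION

We have found the exact range of the sampling part of the bias for every finite partition, together with the optimal constants in its explicit bounds. The variance has been determined up to a relative error of $1/(n-2)$ for every density. Since the sample space is arbitrary, these results answer both questions raised in [1]. They concern a fixed partition, and partitions selected from the data remain to be studied.

## 7. REFERENCES

[1] C. D. Giurcăneanu, P. Luosto, and P. Kontkanen, "On the performance of histogram-based entropy estimators," in *Proc. IEEE Int. Workshop on Machine Learning for Signal Processing*, Santander, Spain, 2012.

[2] G. Miller, "Note on the bias of information estimates," in *Information Theory in Psychology*, H. Quastler, Ed., pp. 95–100. Free Press, 1955.

[3] B. Harris, "The statistical estimation of entropy in the non-parametric case," Tech. Rep., Mathematics Research Center, Univ. of Wisconsin, 1975.

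[4] L. Paninski, "Estimation of entropy and mutual information," *Neural Comput.*, vol. 15, pp. 1191–1253, 2003.

[5] D. Braess and T. Sauer, "Bernstein polynomials and learning theory," *J. Approx. Theory*, vol. 128, pp. 187–206, 2004.

[6] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Maximum likelihood estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 63, pp. 6774–6798, 2017.

[7] T. Hashino and K. Tsukuda, "Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model," arXiv:2607.27721, 2026.

[8] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Struct. Alg.*, vol. 19, pp. 163–193, 2001.

[9] J. Mardia, J. Jiao, E. Tánczos, R. D. Nowak, and T. Weissman, "Concentration inequalities for the empirical distribution of discrete distributions: beyond the method of types," *Inf. Inference*, vol. 9, pp. 813–850, 2020.

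[10] R. Agrawal, "Finite-sample concentration of the empirical relative entropy around its mean," arXiv:2203.00800, 2022.

[11] C. Knessl, "Integral representations and asymptotic expansions for Shannon and Renyi entropies," *Appl. Math. Lett.*, vol. 11, pp. 69–74, 1998.

[12] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, pp. 1251–1279, 1963.

[13] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Ann. Math. Stat.*, vol. 19, pp. 293–325, 1948.

[14] D. Reeb and M. M. Wolf, "Tight bound on relative entropy by entropy difference," *IEEE Trans. Inf. Theory*, vol. 61, pp. 1458–1473, 2015.
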